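\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\bX}{\bm{X}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bb}{\bm{b}}

\title{Unentangled spectrum estimation without bucketing,\\ and a fifth logarithm from adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much cheaper than tomography is it to learn the eigenvalues of a state $\rho\in\C^{d\times d}$, if its copies are measured one at a time?
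The best previous algorithm uses $O(d^3\min\{(\eps\log d)^{-4},(\eps\log d)^{-2}\})$ copies and is adaptive.
We give a \emph{nonadaptive} algorithm which uses $O(dr^2\min\{(\eps\log r)^{-4},(\eps\log r)^{-2}\})$ copies on states of rank $r\le d$.
It extends to Hellinger distance and to measurements on $t$ copies at a time.

We then show that adaptivity can save a fifth logarithm, and no more.
For $\log^8 d\le r\le d^{0.99}$ and $C/\log d\le\eps\le\eps_0$, learning the $r$ largest eigenvalues of an arbitrary state with unentangled measurements takes
\[
\Theta\Big(\frac{dr^2}{\eps^4\log^5 d}\Big)
\]
copies. The lower bound holds even for states of rank $r$.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\rho\in\C^{d\times d}$ be a mixed state with eigenvalues $\alpha_1\ge\dots\ge\alpha_d$.
In \emph{spectrum estimation} we receive copies of $\rho$ and must return, with probability $0.99$, a vector $\widehat{\bm\alpha}$ within total variation distance $\eps$ of $\alpha$.
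A refinement studied by O'Donnell and Wright~\cite{OW16}, which we call \emph{top-$r$ estimation}, asks that $\frac12\sum_{i\le r}|\widehat{\bm\alpha}_i-\alpha_i|\le\eps$.
The two tasks coincide when $r=d$, and more generally when $\rho$ has rank at most $r$.
If $\rho$ is one half of a pure state, the second task is to learn the $r$ leading Schmidt coefficients.

The natural benchmark is tomography.
With unentangled measurements it takes $\Theta(d^3/\eps^2)$ copies in general~\cite{CHL23} and $O(dr^2/\eps^2)$ copies at rank $r$~\cite{GKKT20}.
Pelecanos, Tan, Tang, and Wright~\cite{PTTW25} were the first to beat it, with $O(d^3(\log\log d/\log d)^4/\eps^6)$ copies.
Bakshi, Singh, and Tan~\cite{BST26} lowered this to
\begin{equation}\label{eq:bst}
O\big(d^3\min\{(\eps\log d)^{-4},\,(\eps\log d)^{-2}\}\big).
\end{equation}
Both algorithms are adaptive. They begin by \emph{bucketing}, which means learning a projector onto the large eigenvalues and using it to measure the remaining copies.
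Neither bound improves when $r$ is smaller than $d$.
For constant rank and accuracy, Liu~\cite{Liu26} showed that $O(d^{h/(h+1)})$ copies suffice, where $h=\lceil\log_2 r\rceil$.

Our main theorem contains~\eqref{eq:bst} as a special case. Neither of its algorithms buckets.

\begin{theorem}[Main result]\label{thm:main}
Let $2\le r\le d$ and $0<\eps<1$.
\begin{enumerate}
\item\label{it:non} \emph{(Nonadaptive measurements.)} Let $1\le t\le d^2$. If $\rho$ has rank at most $r$, then spectrum estimation can be solved with
\[
O\Big(\frac{dr^2}{\sqrt t}\cdot\min\Big\{\frac1{(\eps\log r)^4},\frac1{(\eps\log r)^2}\Big\}+\frac{dr}{(\eps\log r)^2}\Big)
\]
copies, by measurements which are fixed in advance and act on at most $t$ copies each.
With the minimum replaced by its first term, the stronger Hellinger guarantee $\|\sqrt{\widehat{\bm\alpha}}-\sqrt\alpha\|_2\le\eps$ can be achieved.
\item\label{it:ada} \emph{(Adaptive measurements.)} Fix $0<\gamma<1$. If $\log^4d\le r\le d^{1-\gamma}$ and $\eps\ge C_\gamma/\log d$, then top-$r$ estimation of an arbitrary state can be solved with unentangled measurements and
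\[
O_\gamma\Big(\frac{dr^2}{\eps^4\log^5d}\Big)
\]
copies.
\end{enumerate}
\end{theorem}

For $t=1$ the last term in Item~\ref{it:non} can be dropped, and the only measurement used is the uniform POVM.
So the rate~\eqref{eq:bst} is attained from ordinary tomography data, and for $\eps\ge1/\log d$ it is attained in Hellinger distance.
For $r=d$ and every $t\le d^2$, Item~\ref{it:non} saves at least a factor $\log^2d$ over $t$-copy tomography, which costs $\Theta(d^3/(\sqrt t\eps^2))$~\cite{CLL24,PSW25,KLMR26}.
Item~\ref{it:ada} needs no promise on the rank.
It saves five logarithms, and they are logarithms of $d$ even when $r$ is much smaller.

\paragraph{Lower bounds.}
For entangled measurements, Fanizza, O'Donnell, and Wadhwa~\cite{FOW26} proved a lower bound of $d^{2-o(1)}$.
Wang~\cite{Wan26} proved a lower bound equal to~\eqref{eq:bst} divided by $d$, which~\cite{BST26} matched, improving on~\cite{PSTW26}.
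At rank $r$ the entangled complexity does not depend on $d$~\cite{BST26}.
We show that the unentangled complexity does, and that Item~\ref{it:ada} is optimal in each of $d$, $r$ and $\eps$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is a constant $\eps_0>0$ such that the following holds for large $d$, $\log^8d\le r\le d/\log^3d$, and $1/\log d\le\eps\le\eps_0$.
Spectrum estimation for states of rank at most $r$, with adaptive unentangled measurements, requires $\Omega(dr^2/(\eps^4\log^5d))$ copies.
\end{theorem}

\paragraph{Classical analogues.}
Moment matching is the standard route to a sorted distribution~\cite{HJW18}.
Th\'epaut and Verzelen~\cite{TV21} applied it to the singular values of a matrix in Gaussian noise, and our first step is a reduction to that model.
Removing bias by adding imaginary noise is an idea of Stefanski~\cite{Ste89}.

\paragraph{Organization of the paper.}
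Section~\ref{sec:overview} explains the ideas and Section~\ref{sec:prelim} lists the facts we cite.
Section~\ref{sec:moments} builds an estimator that both algorithms use.
Item~\ref{it:non} is proved in Section~\ref{sec:non}, Item~\ref{it:ada} in Sections~\ref{sec:filter} and~\ref{sec:ada}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\section{Technical overview}\label{sec:overview}

\subsection{Moment estimation}
Earlier algorithms bucket because a polynomial which is bounded on the small eigenvalues is huge on the large ones.
We use the functions $\cos(\xi\sqrt{x+\tau})$ instead. They are entire in $x$ and bounded on all of $[0,\infty)$.
To estimate their traces, we turn the measurement outcomes into a non-Hermitian matrix $\bX$ which depends holomorphically on Gaussian noise.
The mean value property then gives $\E f(\bX)=f(\rho)$, and the variance is controlled by the numerical range of $\bX$.

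\paragraph{Related work.}
The choices $\tau=0$ and $\tau=1/r$ play the roles of the two Chebyshev rescalings in~\cite{BST26}, and our weighted least squares fit follows~\cite{MMRS25,BST26}.
The $t$-copy measurement is not new. It is a Gaussian form of the quasi-purification measurement of~\cite{PSTW25}; see also Nayak and Zhou~\cite{NZ26}.
What we need is the full law of the pooled outcomes.

\subsection{Filtering}
With $O(d\delta^2)$ copies, $\delta\ge1$, we can learn a noisy version of the effect $\frac12(I+\delta\rho)^{-1}$.
Passing a fresh copy through this filter replaces each eigenvalue $x$ by about $\frac12x/(1+\delta x)$.
We implement the filter so that it also halves the dimension.
This pays for the factor $\frac12$, so the next filter costs the same as the first.

The maps $x\mapsto x/(1+\delta x)$ compose by adding their parameters.
Hence $M\approx\log d$ filters reach the parameter $s=M\delta$ at a total cost of $Md\delta^2=ds^2/M$, where a single filter would cost $ds^2$.
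This is the fifth logarithm.
The survival probabilities reveal $\sum_i\alpha_i/(1+z\alpha_i)$ for $z\le s$ to inverse polynomial precision, which determines the top $r$ eigenvalues up to error $O(\sqrt{r/s}/\log d)$.

\paragraph{Related work.}
Liu~\cite{Liu26} uses adaptive filtering to estimate moments of fixed order, and our cascade is in the same spirit.

\subsection{The lower bound}
We move along a path of spectra whose first $K\approx\log d$ moments stay fixed.
Gaussian integration by parts bounds the change in a test's acceptance probability by the $K$-th power of a matrix martingale.
Four logarithms come from the spectra and the fifth from matrix concentration.
The difficulty at low rank is that the martingale has huge increments near the kernel of $\rho$.
A Hardy-type inequality shows that the algorithm cannot find such directions.

\paragraph{Related work.}
Priors with matching moments underlie the bounds of~\cite{HJW18,FOW26,Wan26}.
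Yang~\cite{Yan26} combines moment cancellation with integration by parts in a lower bound for linear sketches.

\subsection{Discussion}
When $r=d$, $t=1$ and the error is total variation, our number of copies equals~\eqref{eq:bst}, and the gain is nonadaptivity.
Item~\ref{it:ada} and Theorem~\ref{thm:lower} do not cover $r=d$, so we make no claim about the conjecture of~\cite{BST26} that~\eqref{eq:bst} is optimal there.
We count copies only and do not analyze running time.

\section{Preliminaries}\label{sec:prelim}

The principal random variables are set in bold.
Logarithms are natural, and $C,c$ are positive absolute constants which may change between lines.
We write $\|X\|$ and $\|X\|_F$ for the operator and Frobenius norms, and $\re X=(X+X^\dagger)/2$.
A \emph{Gaussian matrix} has independent complex Gaussian entries with $\E|g|^2=1$.
Our algorithms draw Poisson numbers of copies. Stopping at $1000$ times the expected total adds $0.001$ to the failure probability.

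\begin{fact}[Gaussian matrices; see~\cite{Ver18}]\label{fact:gauss}
An $a\times b$ Gaussian matrix satisfies $\|\bG\|\le C(\sqrt a+\sqrt b+x)$ except with probability $2e^{-x^2}$.
If $a\ge b$, then $\|\bG^\dagger\bG/a-I\|\le C\sqrt{b/a}$ with probability $0.99$.
\end{fact}

We also use the Poincar\'e inequality $\Var\Phi\le C\E\|\nabla\Phi\|^2$ for functions of Gaussian matrices.

\begin{fact}[Crouzeix--Palencia~\cite{CP17}]\label{fact:cp}
For a square matrix $X$ and an entire function $f$, we have $\|f(X)\|\le(1+\sqrt2)\max_{\|v\|=1}|f(v^\dagger Xv)|$.
\end{fact}

\paragraph{Weak Schur sampling.}
This is the measurement $\{\Pi_\lambda\}$ on $(\C^d)^{\otimes k}$ which projects onto the isotypic subspaces.
It is indexed by Young diagrams $\lambda$ of height $\ell(\lambda)\le d$, and each $\Pi_\lambda$ commutes with every $A^{\otimes k}$.
For a $d\times\ell$ Gaussian matrix, Wick's formula and Jucys's identity~\cite{Juc74} give
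\begin{equation}\label{eq:wick}
\E(\bG\bG^\dagger)^{\otimes k}=\sum_{\pi\in S_k}\ell^{\,\mathrm{cycles}(\pi)}\pi=\sum_\lambda c_\lambda(\ell)\Pi_\lambda,\qquad c_\lambda(\ell)=\prod_{(i,j)\in\lambda}(\ell+j-i).
\end{equation}
Note that $c_\lambda(\ell)>0$ when $\ell\ge\ell(\lambda)$.
On $\rho^{\otimes k}$, the height is distributed as the length of the longest strictly decreasing subsequence of $k$ independent samples from $\alpha$~\cite{OW16}.
Thus $\Pr[\ell(\bm\lambda)\ge j]\le\binom kj/j!\le(e^2k/j^2)^j$, and so $\E\ell(\bm\lambda)\le C\sqrt k$.

\paragraph{The Jackson kernel.}
Let $\phi_K$ be the probability density on $\R$ proportional to $(\sin(Kw/4)/w)^4$.
Its second moment is $C/K^2$ and its Fourier transform vanishes outside $[-K,K]$.
It is entire, with $\int_\R|\phi_K(w+iy)|\,dw\le Ce^{K|y|}$.

\section{Moment estimation}\label{sec:moments}

\begin{definition}[Split estimator]
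Let $\sigma\succeq0$ be $d\times d$, let $n>0$, and let $m\ge d$ be an integer.
Put $R=[\sqrt\sigma\ \ 0]\in\C^{d\times m}$ and $\bm R_j=R+\sqrt{2/n}\,\bG_j$, where $\bG_1,\bG_2$ are independent Gaussian matrices.
The \emph{$(n,m)$-split estimator} of $\sigma$ is $\bX=\bm R_1\bm R_2^\dagger$.
\end{definition}

\subsection{Sampling the split estimator}

Let $\gamma_\ell$ be the law of a $d\times\ell$ Gaussian matrix. By~\eqref{eq:wick},
\[
\mathcal M_\ell(dZ)=\sum_{\ell(\lambda)\le\ell}c_\lambda(\ell)^{-1}\,\Pi_\lambda(ZZ^\dagger)^{\otimes k}\,\gamma_\ell(dZ)
\]
is a POVM on the span of the isotypic subspaces of height at most $\ell$.
For $k=\ell=1$ it is the uniform POVM, with an independent random length attached to the outcome.

\begin{definition}[Sampling algorithm]\label{def:sample}
The input is $\mathrm{Poisson}(n\tr\sigma)$ copies of $\sigma/\tr\sigma$.
\begin{enumerate}
\item Split the copies into batches of size $t$, the last one possibly smaller.
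\item On each batch perform weak Schur sampling, obtaining $\bm\lambda_i$, and then $\mathcal M_{\ell(\bm\lambda_i)}$. Together these form one fixed POVM.
\item Fail if $\sum_i\ell(\bm\lambda_i)>m$. Otherwise concatenate the outcomes, pad with Gaussian columns to a $d\times m$ matrix $\bm Z$, and put $\bm W=\bm Z\bm Z^\dagger$.
\item With $\bm Y=[\sqrt{\bm W}\ \ 0]\in\C^{d\times m}$ and a fresh Gaussian matrix $\bG'$, output $(\bm Y+\bG')(\bm Y-\bG')^\dagger/n$.
\end{enumerate}
\end{definition}

\begin{theorem}[Performance of the sampling algorithm]\label{thm:sample}
The output is within total variation distance $\Pr[\sum_i\ell(\bm\lambda_i)>m]$ of the $(n,m)$-split estimator of $\sigma$.
\end{theorem}

\begin{proof}
Let $\Theta\succeq0$ and $Q=(I+\Theta)^{-1}$.
The substitution $Z=Q^{1/2}Z'$ shows that the outcome of $\mathcal M_\ell$ on a $k$-copy state $\psi$ satisfies
\begin{equation}\label{eq:laplace}
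\E e^{-\tr(\Theta ZZ^\dagger)}=\det(Q)^\ell\,\tr(\psi Q^{\otimes k}).
\end{equation}
Condition on the number $k$ of copies and on the $\bm\lambda_i$, and let $\psi$ be the product of the collapsed batch states.
As a thought experiment, apply $\mathcal M_m$ to all of $\psi$, and let $\bm W^*$ be the resulting $ZZ^\dagger$.
This is always possible because $m\ge d$.
If the algorithm does not fail, multiplying~\eqref{eq:laplace} over the batches and the padding shows that $\bm W$ has Laplace transform $\det(Q)^m\tr(\psi Q^{\otimes k})$.
So does $\bm W^*$, and hence the two have the same conditional law.

Averaging over the $\bm\lambda_i$ and then over $k$ gives
\[
\E e^{-\tr(\Theta\bm W^*)}=\det(Q)^m\exp\big(n\tr(\sigma(Q-I))\big).
\]
Completing the square shows that this is also the Laplace transform of $\bm Y^*\bm Y^{*\dagger}$ for $\bm Y^*=\sqrt nR+\bG$.
So we may assume $\bm W=\bm Y^*\bm Y^{*\dagger}$.
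Then $\bm Y^*=\bm YU$ for a unitary $U$. By the unitary invariance of $\bG'$, we may use $\bm Y^*$ in place of $\bm Y$ in the last step.
Finally, $(\bG\pm\bG')/\sqrt2$ are independent Gaussian matrices.
\end{proof}

\subsection{Cosine moments}

Write $\bG_j^\circ$ for the first $d$ columns of $\bG_j$. Let $\bb$ be the least number $\ge1$ for which
\begin{equation}\label{eq:b}
\|\bG_j^\circ\|\le C_0\bb\sqrt d,\qquad\|\bG_j\|\le C_0\bb\sqrt m\quad(j=1,2),\qquad\|\bG_1\bG_2^\dagger\|\le C_0\bb\sqrt{dm}.
\end{equation}
Given $\bG_2$, the matrix $\bG_1\bG_2^\dagger$ is distributed as a $d\times d$ Gaussian matrix times $(\bG_2\bG_2^\dagger)^{1/2}$.
So for a large constant $C_0$, Fact~\ref{fact:gauss} gives $\Pr[\bb>b]\le10^{-3}e^{-2bd}$ for all $b\ge1$.
In particular $\E e^{a\bb}\le2e^a$ for $0\le a\le d$.

For the rest of this section $\sigma=\rho$ is a state. We fix $\tau\ge0$ and $h>0$ such that, for a large constant $C_1$,
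\begin{equation}\label{eq:h}
h\ge C_1\sqrt{d/n},\qquad h(h+\sqrt\tau)\ge C_1\sqrt{dm}/n,\qquad dm\ge n.
\end{equation}

\begin{lemma}[Numerical range]\label{lem:range}
Let $v$ be a unit vector and $y=\sqrt{v^\dagger\rho v+\tau}$.
If $z$ is $v^\dagger\bX v+\tau$ or its real part, then $|\sqrt z-y|\le\bb h$, where $\re\sqrt z\ge0$.
\end{lemma}

\begin{proof}
Expanding $\bX$ and using~\eqref{eq:b}, \eqref{eq:h} and $\sqrt\tau\le y$,
\[
|z-y^2|\le C\bb\big(y\sqrt{d/n}+\sqrt{dm}/n\big)\le\tfrac12\bb h(y+h).
\]
Put $\Delta=|\sqrt z-y|$. Since $|\sqrt z+y|\ge\max\{y,\Delta\}$, the left side is at least $\Delta\max\{y,\Delta\}$.
If $\Delta>h$, the right side is at most $\bb h\max\{y,\Delta\}$.
\end{proof}

\begin{theorem}[Cosine moment estimator]\label{thm:cos}
Let $2\le r\le d$ and $0\le\xi\le(\log r)/(12h)$.
Then $\tr\cos(\xi\sqrt{\bX+\tau I})$ has mean $\sum_{i\le d}\cos(\xi\sqrt{\alpha_i+\tau})$ and variance at most $C\xi^2h^2\sqrt r$.
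\end{theorem}

\begin{proof}
The function $f(z)=\cos(\xi\sqrt z)$ is entire.
So $\Phi=\tr f(\bX+\tau I)$ is an entire function of $(\bG_1,\bG_2^\dagger)$, and it grows at most exponentially.
The law of this pair is invariant under multiplication by a phase.
By the mean value property, $\E\Phi$ is the value of $\Phi$ at zero, as claimed.

Take $z=v^\dagger\bX v+\tau$ and $w=\sqrt z$.
Lemma~\ref{lem:range} gives $|\im w|\le\bb h$ and $h+\sqrt\tau\le|w|+2\bb h$. Therefore
\[
|f'(z)|=\frac\xi2\Big|\frac{\sin\xi w}{w}\Big|\le\xi e^{\xi\bb h}\min\Big\{\xi,\frac1{|w|}\Big\}\le\xi e^{\xi\bb h}\,\frac{1+2\xi\bb h}{h+\sqrt\tau}\le\frac{\xi e^{3\xi\bb h}}{h+\sqrt\tau}.
\]
By Fact~\ref{fact:cp}, the same bound holds for $\|f'(\bX+\tau I)\|$ up to a constant.
Since $d\Phi=\tr(f'(\bX+\tau I)\,d\bX)$, the Poincar\'e and Cauchy--Schwarz inequalities give
\[
\Var\Phi\le\frac{C\xi^2}{n(h+\sqrt\tau)^2}\E\Big[e^{6\xi\bb h}\big(\|\bm R_1\|_F^2+\|\bm R_2\|_F^2\big)\Big]\le\frac{C\xi^2\sqrt r}{n(h+\sqrt\tau)^2}\Big(1+\frac{dm}n\Big).
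\]
Here we used $\E e^{12\xi\bb h}\le2r$. Now apply~\eqref{eq:h}.
\end{proof}

\section{The nonadaptive spectrum learning algorithm}\label{sec:non}

\begin{definition}[Nonadaptive algorithm]
Let $h=c\eps\log r/\sqrt r$ and $\omega=(\log r)/(12h)$.
Take $\tau=1/r$ for total variation distance and $\tau=0$ for Hellinger distance.
\begin{enumerate}
\item \textbf{Measurement} (Theorem~\ref{thm:sample}): sample the $(n,m)$-split estimator $\bX$ of $\rho$, with $m=d+\lceil Cn/\sqrt t\rceil$.
\item \textbf{Rough estimate}: let $\widetilde y_i=\sqrt{(\lambda_i(\re\bX)+\tau)_+}$ for $i\le r$, where $\lambda_i$ is the $i$-th largest eigenvalue.
\item \textbf{Moment matching}: among sorted $y'\in[\sqrt\tau,\infty)^r$ with $\|y'-\widetilde y\|_\infty\le h$, let $\widehat{\bm y}$ minimize
\[
\mathcal E(y')=\int_0^\omega\Big|\tr\cos(\xi\sqrt{\bX+\tau I})-(d-r)\cos(\xi\sqrt\tau)-\sum_{i\le r}\cos(\xi y_i')\Big|^2\frac{d\xi}{\xi^2}.
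\]
Output $\widehat{\bm\alpha}_i=\widehat{\bm y}_i^2-\tau$ for $i\le r$, followed by zeros.
\end{enumerate}
\end{definition}

The next lemma shows that moment matching refines the rough estimate from scale $h$ to scale $1/\omega$.

\begin{lemma}[Error of cosine moment matching]\label{lem:match}
Let $y,y'\in[0,\infty)^r$ be sorted, with $\|y-y'\|_\infty\le2h$.
Put $\Delta^2=\int_0^\omega|\sum_i(\cos\xi y_i-\cos\xi y_i')|^2\xi^{-2}d\xi$. Then
\[
\|y-y'\|_2^2\le C\big(r/\omega^2+h^{3/2}\sqrt r\,\Delta\big).
\]
\end{lemma}

\begin{proof}
Let $\mu=\sum_i(\delta_{y_i}+\delta_{-y_i})$.
Let $q$ and $Q$ be the quantile functions of $\mu$ and $\mu*\phi_\omega$, defined on $(0,2r)$, and let $F$ be the distribution function of $\mu*\phi_\omega$.
Define $q',Q',F'$ from $y'$ in the same way.
The monotone coupling minimizes quadratic cost, so $\|q-Q\|_2^2$ and $\|q'-Q'\|_2^2$ are at most $Cr/\omega^2$.
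By Plancherel's theorem, $\|F-F'\|_2\le C\Delta$.

Let $I_x$ be the interval between $q(x)$ and $q'(x)$.
Let $e(x)\le2h$ be the length of the part of $I_x$ lying between $Q(x)$ and $Q'(x)$. Then
\[
|q-q'|\le|q-Q|+|q'-Q'|+e.
\]
The union $U$ of the $I_x$ has length at most $4rh$.
A point $w$ lies between $Q(x)$ and $Q'(x)$ for a set of $x$ of measure $|F(w)-F'(w)|$. Hence
\[
\|e\|_2^2\le2h\int_U|F-F'|\le Ch\sqrt{rh}\,\Delta.
\]
The lemma follows because $\|q-q'\|_2^2=2\|y-y'\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item~\ref{it:non}]
The full batches have expected total height $O(n/\sqrt t)$, and the last batch has height at most $d$.
So by Markov's inequality and the choice of $m$, sampling fails with probability at most $0.001$.
Since $t\le d^2$ we have $dm\ge n$. The other conditions in~\eqref{eq:h} hold for
\[
n=C\Big(\frac d{h^2}+\frac d{\sqrt t\,h^2(h+\sqrt\tau)^2}\Big).
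\]
For each of the two choices of $\tau$, this is the claimed number of copies.

Let $y_i=\sqrt{\alpha_i+\tau}$ for $i\le r$.
With probability $0.999$ we have $\bb=1$.
Then Lemma~\ref{lem:range} and the Courant--Fischer theorem give $\|y-\widetilde y\|_\infty\le h$, so $y$ is feasible.
By Theorem~\ref{thm:cos} and Markov's inequality, $\mathcal E(y)\le C\omega h^2\sqrt r$ with probability $0.999$.
Since $\mathcal E(\widehat{\bm y})\le\mathcal E(y)$, Lemma~\ref{lem:match} applies with $\Delta^2\le4\mathcal E(y)$. It gives
\[
\|\widehat{\bm y}-y\|_2^2\le Ch^2\Big(\frac r{\log^2r}+r^{3/4}\sqrt{\log r}\Big)\le\frac{Crh^2}{\log^2r}\le\frac{\eps^2}{16},
\]
if the constant in $h$ is small enough.
For $\tau=0$ this is the Hellinger guarantee.
For $\tau=1/r$ we have $\|y\|_2^2=2$, so $\|\widehat{\bm\alpha}-\alpha\|_1\le\|\widehat{\bm y}-y\|_2\|\widehat{\bm y}+y\|_2\le\eps$.
Normalizing $\widehat{\bm\alpha}$ to a probability vector at most doubles either error.
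\end{proof}

\section{The filtering algorithm}\label{sec:filter}

For $\sigma\succeq0$ and $z\ge0$, define
\[
S_\sigma(z)=\tr\big(\sigma(I+z\sigma)^{-1}\big).
\]
Throughout this section $1\le r\le d^{1-\gamma}$, $M=\lfloor\frac\gamma{10}\log d\rfloor$ and $\eta=5^{-M}$, and $d$ is large in terms of $\gamma$.
The state $\rho$ may have any rank.

\begin{theorem}[Performance of the filtering algorithm]\label{thm:filter}
Let $0<\delta\le r/(2M)$.
With adaptive unentangled measurements on $O(Md(1+\delta^2))$ copies in expectation, one can estimate $S_\rho(j\delta)$ to within $4^{-M}$ for all $j=0,\dots,2M$, except with probability $e^{-M}$.
\end{theorem}

\subsection{Helper lemmas: learning and implementing one filter}

Call a random Hermitian matrix $\bm\Delta$ \emph{$v$-diffuse} if $\E|a^\dagger\bm\Delta b|^2\le v$ for all fixed unit vectors $a,b$.
Expanding in an eigenbasis of a fixed $\sigma\succeq0$ then gives
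\begin{equation}\label{eq:diffuse}
\E|\tr(\sigma\bm\Delta)|^2\le v(\tr\sigma)^2,\qquad\E\|\sqrt\sigma\bm\Delta\sqrt\sigma\|_F^2\le v(\tr\sigma)^2.
\end{equation}

\begin{lemma}[Learning a filter]\label{lem:learn}
Let $\sigma\succeq0$ be $D\times D$ with $\tr\sigma\le2$.
Let $n\ge D$ and $0<\delta\le c_1\sqrt{n/D}$, for a small constant $c_1$.
Let $\bX$ be the $(n,\lceil4n\rceil)$-split estimator of $\sigma$ and $\bm T=\frac12\re[(I+\delta\bX)^{-1}]$.
Conditioned on $\bb=1$, we have $0\preceq\bm T\preceq I$, and $\bm T-\frac12(I+\delta\sigma)^{-1}$ is $(C/D)$-diffuse.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of pairs $(G_1,G_2)$ with $\bb=1$.
On $\mathcal G$ we have $\|\bm R_j\|\le C$ and $\|\bX-\sigma\|\le C\sqrt{D/n}$.
So $Y=I+\delta\bX$ satisfies $\re Y\succeq I/2$.
It follows that $\|Y^{-1}\|\le2$ and $\re(Y^{-1})=Y^{-1}(\re Y)(Y^{-1})^\dagger\succeq0$. Thus $0\preceq\bm T\preceq I$.

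The map $(G_1,G_2)\mapsto(\zeta G_1,\bar\zeta G_2)$ sends $\mathcal G$ into itself for $|\zeta|\le1$, and preserves the conditional law for $|\zeta|=1$.
Since $Y^{-1}$ is holomorphic in $\zeta$, its conditional mean is $(I+\delta\sigma)^{-1}$.

By the resolvent identity, $a^\dagger\bm Tb$ is Lipschitz on $\mathcal G$ with constant $C\delta/\sqrt n\le C/\sqrt D$.
Extend its real and imaginary parts to the whole space with the same constant, and apply the Poincar\'e inequality.
Conditioning on $\mathcal G$ at most doubles the variance.
\end{proof}

\begin{lemma}[Implementing a filter in low dimension]\label{lem:compress}
Let $0\preceq T\preceq I$ be $D\times D$, with $D\ge\eta^{-3}$.
Given $T$, one can sample a contraction $\bm F$ of rank at most $\tr T+\eta D$ with the following property.
If $T'=\E\bm F^\dagger\bm F$, then $\|T'-T\|\le2\eta$ and $\bm F^\dagger\bm F-T'$ is $1/(\eta^2D)$-diffuse.
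\end{lemma}

\begin{proof}
Round each eigenvalue of $T$ down to some $q\in\{0,\eta,\dots,1-\eta\}$, and let $E_q$ be the resulting eigenspaces.
If $\dim E_q\le\eta^2D$, let $\bm F$ act on $E_q$ as the scalar $\sqrt q$. These spaces have total dimension at most $\eta D$.
Otherwise let $\bm F$ act as an independent Haar random projector $P_q$ of rank $\lfloor q\dim E_q\rfloor$.
This gives the rank bound, and $\|T'-T\|\le\eta+1/(\eta^2D)\le2\eta$.

By Schur's lemma, the covariance of a Haar random projector in dimension $D'$ is a scalar on the traceless matrices.
This scalar is at most $(D'/4)/(D'^2-1)\le1/D'$.
Writing $a_q,b_q$ for the components in $E_q$, we get $\Var(a^\dagger\bm F^\dagger\bm Fb)\le\sum_q\|a_q\|^2\|b_q\|^2/(\eta^2D)\le1/(\eta^2D)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:filter}}

Let $D_0=d$ and $D_{j+1}=\lfloor(\frac12+2\eta)D_j\rfloor$, so that $2^{-j}d\le D_j\le2^{1-j}d$ for $j\le2M$.
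Let $n_0=2d(1+\delta^2/c_1^2)$ and $n_j=2^{-j}n_0$.

\begin{definition}[Filtering algorithm]
We maintain a known contraction $V_j:\C^d\to\C^{D_j}$, starting from $V_0=I$, and write $\sigma_j=2^jV_j\rho V_j^\dagger$.
For $j=0,\dots,2M$:
\begin{enumerate}
\item Take $\mathrm{Poisson}(n_0)$ copies. Apply to each the instrument with Kraus operators $V_j$ and $(I-V_j^\dagger V_j)^{1/2}$, and keep it on the first outcome.
This leaves $\mathrm{Poisson}(n_j\tr\sigma_j)$ copies of $\sigma_j/\tr\sigma_j$.
\item Report the number of survivors divided by $n_j$ as the estimate of $S_\rho(j\delta)$.
\item Run Definition~\ref{def:sample} on the survivors with $t=1$, and compute $\bm T$ as in Lemma~\ref{lem:learn} with $n=n_j$.
\item Sample $\bm F$ from Lemma~\ref{lem:compress}, embed its range in $\C^{D_{j+1}}$, and set $V_{j+1}=\bm FV_j$. Fail if any of this is impossible.
\end{enumerate}
\end{definition}

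Each copy is filtered and then measured on its own, so all measurements are unentangled.

Fix the history before round $j$, write $\sigma=\sigma_j$ and $D=D_j$, and suppose $\tr\sigma\le2$.
Call a probability \emph{small} if it is $O(r/(\eta^4D))$. Note that
\[
r/(\eta^4D)\le2500^Md^{-\gamma}\le e^{-2M}.
\]
By Chebyshev's inequality, except with small probability the reported value is within $\eta$ of $\tr\sigma$ and there are at most $4n_j$ survivors.
By Theorem~\ref{thm:sample}, at a small cost in probability we may treat $\bX$ as the split estimator conditioned on $\bb=1$.
Lemma~\ref{lem:learn} and~\eqref{eq:diffuse}, applied to $I/D$, give $\tr\bm T\le(\frac12+\eta)D$ except with small probability.
In that case $\bm F$ has rank at most $D_{j+1}$.

The matrix $\sigma_{j+1}$ has the same nonzero eigenvalues as $\sigma'=2\sqrt\sigma\bm F^\dagger\bm F\sqrt\sigma$.
We compare it with $\sigma''=\sigma(I+\delta\sigma)^{-1}$, which satisfies $S_{\sigma''}(z)=S_\sigma(z+\delta)$.
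By the two lemmas,
\[
\sigma'-\sigma''=2\sqrt\sigma\,(T'-\bm T+\bm\Delta)\sqrt\sigma,
\]
where $\|T'-\bm T\|\le2\eta$ and $\bm\Delta$ is $C/(\eta^2D)$-diffuse.
At a point $\varsigma$ of the segment from $\sigma''$ to $\sigma'$, the gradient of $\varsigma\mapsto S_\varsigma(z)$ is $N=(I+z\varsigma)^{-2}$.
We have $0\preceq N\preceq I$ and $\|I-N\|_F^2\le\tr(I-N)\le2z\tr\varsigma\le8z$.
Hence, for all $z\in[0,r]$,
\[
|S_{\sigma_{j+1}}(z)-S_{\sigma_j}(z+\delta)|\le8\eta+2|\tr(\sigma\bm\Delta)|+2\sqrt{8r}\,\|\sqrt\sigma\bm\Delta\sqrt\sigma\|_F.
\]
By~\eqref{eq:diffuse}, this is at most $9\eta$ except with small probability.

If all earlier rounds succeed, chaining these inequalities gives $|\tr\sigma_j-S_\rho(j\delta)|\le9j\eta$.
In particular $\tr\sigma_j\le2$, as we assumed.
Every reported value is therefore within $(18M+1)\eta\le4^{-M}$ of its target.
The total failure probability is $O(Me^{-2M})\le e^{-M}$. \qed

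\section{The adaptive spectrum learning algorithm}\label{sec:ada}

For a probability vector $\beta$, write $S_\beta(z)=\sum_i\beta_i/(1+z\beta_i)$. Directly from this formula,
\begin{equation}\label{eq:S}
1-z\le S_\beta(z)\le1,\qquad|S_\beta^{(k)}(z)|\le k!\,z^{-k}.
\end{equation}

\begin{definition}[Adaptive algorithm]
Let $s=C_2r/(\eps M)^2$ for a large constant $C_2$.
\begin{enumerate}
\item \textbf{Filtering} (Theorem~\ref{thm:filter}): run the filtering algorithm with $\delta_\ell=2^{-\ell}s/(2M)$ for each $\ell=0,\dots,M+\lceil\log_2s\rceil$.
\item \textbf{Matching}: output any sorted probability vector $\widehat{\bm\alpha}\in\R^d$ for which $S_{\widehat{\bm\alpha}}$ is within $4^{-M}$ of all the estimates.
\end{enumerate}
\end{definition}

\begin{lemma}[The transform determines the top eigenvalues]\label{lem:invert}
Let $1\le s\le r$, $0<\kappa\le1$ and $K\ge\sqrt{r/s}$.
If sorted probability vectors $\alpha,\beta$ satisfy $|S_\alpha-S_\beta|\le\kappa$ on $[0,s]$, then
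\[
\sum_{i\le r}|\alpha_i-\beta_i|\le\frac{C\sqrt{r/s}}K+Ce^{2K}\kappa\log(es/\kappa).
\]
\end{lemma}

\begin{proof}
Put $\eps'=\sqrt{r/s}/K\le1$. By symmetry it suffices to bound
\[
\sum_{i\le r}(\alpha_i-\beta_i)_+=\int_0^\infty(N_\alpha(x)-N_\beta(x))_+\,dx,\qquad N_\alpha(x)=\#\{i\le r:\alpha_i>x\}.
\]
The integrand is at most $r$ and vanishes for $x<\beta_r$.
Let $f(0)=0$, and let $f'$ be the indicator of the set where $x>\beta_r+\eps'/r$ and $N_\alpha(x)>N_\beta(x)$.
Then the integral is at most $\eps'+\sum_{i\le r}(f(\alpha_i)-f(\beta_i))$.

We smooth $f$ in the coordinate $x(w)=\sinh^2(w)/s$.
The function $g(w)=f(x(w))/x(w)$ is even, takes values in $[0,1]$, and has $|g'(w)|\le2\coth|w|$.
Put $\widetilde g=g*\phi_K$ and $\widetilde f(x(w))=x(w)\widetilde g(w)\ge0$.

\emph{The top entries.}
For $w>0$ and real $w'$ we have $|g(w)-g(w')|\le4|w-w'|\coth w$.
This follows from the derivative bound if $|w-w'|\le w/2$, and from $0\le g\le1$ otherwise.
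Thus $|g(w)-\widetilde g(w)|\le C\coth(w)/K$, and so $|f(x)-\widetilde f(x)|\le C(x+\sqrt{x/s})/K$.
Summed over the top $r$ entries of either vector, this is at most $C\eps'$.

\emph{The remaining entries.}
Choose $0\le w_0<w_1$ with $x(w_0)=\beta_r$ and $x(w_1)=\beta_r+\eps'/r$.
Since $x(w_1)\le2/s$, we have $w_1\le2$, and hence $\eps'/r\le Cw_1(w_1-w_0)/s$.
The function $g$ vanishes on $[-w_1,w_1]$ and is $(C/w_1)$-Lipschitz.
So $g(w-y)\le Cy^2/(w_1(w_1-w_0))$ whenever $|w|\le w_0$.
For such $w$, averaging over $y$ gives $\widetilde g(w)\le Cr/(K^2s\eps')=C\eps'$.
Therefore $\sum_{i>r}\widetilde f(\beta_i)\le C\eps'$. Since $\widetilde f(\alpha_i)\ge0$, we conclude that
\begin{equation}\label{eq:smooth}
\sum_{i\le r}(\alpha_i-\beta_i)_+\le C\eps'+\sum_{i\le d}\big(\widetilde f(\alpha_i)-\widetilde f(\beta_i)\big).
\end{equation}

\emph{The smoothed sum.}
The function $\widetilde g$ is entire, even, and bounded by $Ce^{2K}$ on the strip $|\im w|\le\pi/2$.
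The map $w\mapsto x(w)$ identifies the open strip, modulo sign, with $\C\setminus(-\infty,-1/s]$.
So $q(x(w))=\widetilde g(w)$ defines a bounded analytic function on this slit plane.
Apply Cauchy's formula to $(q(x)-q(0))/x$, and parametrize the slit by $-1/z$. We get
\[
q(x)=q(0)+\int_0^s\frac x{1+zx}\,\nu(z)\,dz,\qquad|\nu(z)|\le Ce^{2K},
\]
where $2\pi i\,\nu$ is the jump of $q$ across the slit.
Now $\widetilde f(x)=xq(x)$ and $\sum_i\alpha_i^2/(1+z\alpha_i)=(1-S_\alpha(z))/z$.
Using~\eqref{eq:S}, the last sum in~\eqref{eq:smooth} is at most
\[
Ce^{2K}\int_0^s\frac{\min\{z,\kappa\}}z\,dz=Ce^{2K}\kappa\log(es/\kappa).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item~\ref{it:ada}]
For large $C_\gamma$, the hypotheses imply that $d$ is large and $1\le s\le r$.
There are $O(\log d)$ runs, so all succeed with probability $0.999$.
Then $\alpha$ is a feasible output, and $g=S_\alpha-S_{\widehat{\bm\alpha}}$ satisfies $|g(j\delta_\ell)|\le2\cdot4^{-M}$ for all $j\le 2M$ and all $\ell$.

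Interpolate $g$ at the points $j\delta_\ell$ with $M\le j\le2M$.
For $x\in[M,2M]$, every subproduct of $\prod_j|x-j|$ is at most $M!$.
So the Lagrange basis polynomials are bounded there by the binomial coefficients $\binom M{j-M}$.
Bounding the remainder by~\eqref{eq:S},
\[
|g|\le2^M\cdot2\cdot4^{-M}+2M!/M^{M+1}\le4\cdot2^{-M}\quad\text{on }[M\delta_\ell,2M\delta_\ell].
\]
These intervals cover $[2^{-M},s]$, and $|g(z)|\le z$ handles the rest of $[0,s]$.

Apply Lemma~\ref{lem:invert} with $\kappa=4\cdot2^{-M}$ and $K=M/4$.
Its first term is at most $\eps$ when $C_2$ is large.
Its second term is $O(e^{-0.19M}\log d)$, which is also at most $\eps$.
The expected number of copies is
\[
\sum_\ell O\big(Md(1+\delta_\ell^2)\big)=O\Big(d\log^2d+\frac{ds^2}M\Big)=O_\gamma\Big(\frac{dr^2}{\eps^4\log^5d}\Big),
\]
where the last step uses $r\ge\log^4d$.
\end{proof}

\section{The lower bound}\label{sec:lower}

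We now prove Theorem~\ref{thm:lower}. For a large constant $C_3$ and a small constant $c_3$, set $\eps_0=1/C_3$ and
\[
K=\lceil\log d\rceil,\qquad J=\lceil C_3\eps K\rceil\le K,\qquad B=J^2/r,\qquad n=\Big\lfloor\frac{c_3d}{KB^2}\Big\rfloor.
\]
Then $n=\Theta(dr^2/(\eps^4\log^5d))$ and $Kd\le n\le c_3dr^2/K$. We show that $n$ copies are not enough.

\subsection{A path of spectra with matching moments}

\begin{lemma}[Hard spectra]\label{lem:path}
There is a smooth path $a(\theta)$, $0\le\theta\le\frac12$, of lists of at most $r$ numbers in $[0,B]$ such that:
\begin{enumerate}
\item $r_0=\lfloor r/2\rfloor$ of the entries are always $1/r$, and some other entry is always positive;
\item $\sum_ja_j^k$ does not depend on $\theta$ for $k\le K$, and $\frac13\le\sum_ja_j\le C$;
\item $\sum_j|\dot a_j|\le CBr^2K^2$;
\item after sorting, $a(0)$ and $a(\frac12)$ are at $\ell_1$ distance at least $cJ/K$.
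\end{enumerate}
\end{lemma}

\begin{proof}
Each entry other than the $r_0$ fixed ones has the form $\frac B2(1-\cos\varphi)$.
To fix the power sums it suffices to fix $\sum\cos(k\varphi)$ for $k\le K$.

\emph{The main entries.}
Let $q$ be the probability density on $[0,\pi]$ proportional to
\[
J^{-3}\Big(\frac{\sin(J\varphi/2)}{\sin(\varphi/2)}\Big)^4+J^{-2}.
\]
It is a cosine polynomial of degree below $2J$.
It satisfies $q\ge c/J^2$ everywhere, $q\ge cJ$ on $[0,1/J]$, and $\int\varphi^2q\le C/J^2$.
Put $q_\theta=q\cdot(1+\theta\cos(16K\varphi))$.
By orthogonality, $\int q_\theta\cos(k\varphi)$ does not depend on $\theta$ for $0\le k\le K$.

Let $N=\lfloor r/4\rfloor$, and let $\varphi_j(\theta)$ be the $(j-\frac12)/N$ quantile of $q_\theta$, for $j\le N$.
Then $|\dot\varphi_j|\le CJ^2$.
The counting function of these angles is within $\frac12$ of $N$ times the distribution function of $q_\theta$.
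It follows that the main entries sum to $O(NB/J^2+B)=O(1)$, and that
\[
e_k(\theta)=\sum_j\big(\cos k\varphi_j(\theta)-\cos k\varphi_j(0)\big)
\]
satisfies $|e_k|\le2k$. Also $|\dot e_k|\le CNJ^2k$.

\emph{The correcting entries.}
Let $m=8K^3$. For each $k\le K$, add $m$ copies of each of the angles $(\psi_k+\frac\pi2+2\pi l)/k$, $0\le l<k$.
They contribute $mk\cos(\frac ik(\psi_k+\frac\pi2))$ to the $i$-th cosine sum if $k$ divides $i$, and zero otherwise.
So all cosine sums up to order $K$ are constant if we define $\psi_i(\theta)$ recursively by
\[
mi\sin\psi_i=e_i+\sum_{k\mid i,\ k<i}mk\Big(\cos\big(\tfrac ik(\psi_k+\tfrac\pi2)\big)-\cos\tfrac{i\pi}{2k}\Big).
\]
Suppose $|\psi_k|\le8k^3/m$ for $k<i$.
Since $\sum_{l\ge2}l^{-3}<\frac14$, the required value of $|\sin\psi_i|$ is at most $2/m+\sum_{k\mid i,\,k<i}|\psi_k|\le4i^3/m\le\frac12$.
So the arcsine gives a smooth solution with $|\psi_i|\le8i^3/m$.
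The same induction, applied to the differentiated equation, gives $|\dot\psi_i|\le CNJ^2$.
There are at most $8K^5\le r/4$ correcting entries, and their sum is at most $8K^5B=o(1)$.
This proves the first three claims.

\emph{The distance.}
The $\ell_1$ distance between two sorted lists is the $L^1$ distance between their counting functions.
With $H(\varphi)=\int_0^\varphi q(x)\cos(16Kx)\,dx$, it is therefore at least
\[
\frac{NB}4\int_0^\pi|H(\varphi)|\sin\varphi\,d\varphi-(1+8K^5)B.
\]
The range $[1/(2J),1/J]$ contains at least $cK/J$ disjoint intervals of length $c/K$ on which $\cos(16K\varphi)\ge\frac12$.
On each of them $H'\ge cJ$, so $\int|H|\ge cJ/K^2$, and also $\sin\varphi\ge c/J$.
Thus the first term is at least $cNB/(KJ)\ge cJ/K$.
The second term is $O(J/K^2)$ because $r\ge\log^8d$.
\end{proof}

Let $g_j\in\C^d$ be independent Gaussian vectors. The hard states are
\[
\bm A=\frac1d\sum_ja_j(\theta)\,g_jg_j^\dagger,\qquad\bm\rho=\bm A/\tr\bm A.
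\]
By Fact~\ref{fact:gauss}, with probability $0.99$ the spectrum of $\bm\rho$ is within $C\sqrt{r/d}=o(1/K)$ in total variation of the sorted, normalized list $a(\theta)$.
So for large $C_3$, a spectrum estimator gives a test which accepts with probability at least $0.98$ at $\theta=\frac12$ and at most $0.02$ at $\theta=0$.

Fix such a test using $n$ copies.
Applying Carath\'eodory's theorem from the last round backwards, we can give each POVM finitely many outcomes without changing the acceptance operator.
After refining, each POVM has the form $\{\mu_uuu^\dagger\}$ with unit vectors $u$ and $\sum_u\mu_u=d$.

\subsection{Bounding the score}

Fix $\theta$, and let $u_1,\dots,u_n$ be the outcomes.
For the analysis, attach to each round an exponential variable $\tau_i$ of rate $\tr\bm A$, independent of everything else given $\bm A$.
Up to a factor which does not depend on $A$, the likelihood of this extended transcript is
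\begin{equation}\label{eq:lik}
L(A)=\prod_i(u_i^\dagger Au_i)\,e^{-\tau_i\tr A}.
\end{equation}
Let $\zeta_i=2e^{\sqrt{-1}\varphi_i}$ be independent, where $\varphi_i$ has density $(1+\cos\varphi)/(2\pi)$.
Then $\E\zeta_i=1$ and $\E\zeta_i^k=0$ for $k\ge2$. Define
\[
f(u)=\frac1{d\,u^\dagger\bm Au},\qquad P_i=d\,f(u_i)\,u_iu_i^\dagger,\qquad\bm\Xi=\sum_{i\le n}(\zeta_iP_i-\tau_iI).
\]
For a random scalar or matrix $Z$, write $|Z|_p=(\E\|Z\|^p)^{1/p}$. The expectation includes $\bm A$.

\begin{theorem}[Score bound]\label{thm:score}
$|\bm\Xi|_{2K}\le C\sqrt{Knd}$.
\end{theorem}

Put $p=8K$.
Moments of the Gamma distribution give $|(\tr\bm A)^{\pm1}|_p\le C$ and, for $i\le n$,
\begin{equation}\label{eq:tau}
\Big|\sum_{j\le i}\tau_j-\frac i{\tr\bm A}\Big|_p\le C\sqrt{Kn}.
\end{equation}
We need two more lemmas. The first is a form of the matrix Freedman inequality for unbounded increments.

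\begin{lemma}\label{lem:freedman}
Let $Y_1,\dots,Y_n$ be adapted, square-integrable $d\times d$ Hermitian matrices, and let $\beta>0$.
Put $\bm v=\sum_i\|\E_{i-1}Y_i^2\|$ and $\bm m=\max_i\lambda_{\max}(Y_i)_+$.
There is a random variable $\bm x\ge0$ with $\Pr[\bm x>x]\le2de^{-x}$ such that
\[
\lambda_{\max}\Big(\sum_i(Y_i-\E_{i-1}Y_i)\Big)\le\beta(\bm v+2\bm m^2)+\bm x(1/\beta+2\bm m).
\]
\end{lemma}

\begin{proof}
For $j\ge0$ let $\beta_j=2^{-j}\beta$ and
\[
\bm x_j=\lambda_{\max}\sum_i\big(\min\{\beta_jY_i,1\}-\beta_j\E_{i-1}Y_i-\beta_j^2\E_{i-1}Y_i^2\big),
\]
where the minimum is applied to eigenvalues.
Lieb's theorem gives $\E\tr e^{H+Z}\le\tr e^{H+\log\E e^Z}$ for fixed Hermitian $H$ and random Hermitian $Z$~\cite{Tro11}.
Iterating this, and using $e^{\min\{y,1\}}\le1+y+y^2$, we get $\E e^{\bm x_j}\le d$.
So $\bm x=\sup_j(\bm x_j-j)_+$ has the stated tail.

Take the least $j$ with $\beta_j\bm m\le1$.
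The truncation is then inactive, so the left side of the claim is at most $\beta\bm v+(\bm x+j)/\beta_j$.
If $j=0$ we are done. Otherwise $1/\beta_j\le2\bm m$ and $j\le2^{j-1}\le\beta\bm m$.
\end{proof}

The second lemma says that the algorithm cannot find a direction near the kernel of $\bm A$ while the quantity
\[
\bm z_i=\lambda_{\max}\Big(\sum_{j\le i}(\tau_jI-P_j)\Big)_+
\]
remains small.

\begin{lemma}[The kernel stays hidden]\label{lem:hardy}
Suppose $|\bm z_i|_p\le dr$.
If the unit vector $u$ depends only on the first $i$ outcomes and on independent randomness, then $|f(u)|_p\le C$.
\end{lemma}

\begin{proof}
Write $\bm A=\bG\bG^\dagger/(dr)+A'$, where the $d\times r_0$ matrix $\bG$ collects the vectors of the fixed entries.
Let $w=\bG^\dagger u\in\C^{r_0}=\R^{2r_0}$, so that $f(u)\le r/\|w\|^2$.
Condition on the first $i$ rounds of the extended transcript, and on $u$, $A'$ and $(I-uu^\dagger)\bG$.
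By~\eqref{eq:lik}, $w$ has density proportional to $e^{-V}$, where
\[
V(w)=\|w\|^2+\sum_{j\le i}\big(\tau_j\tr\bm A-\log u_j^\dagger\bm Au_j\big).
\]
Almost surely every $u_j^\dagger A'u_j$ is positive, so $V$ is smooth with bounded Hessian.

A function $\varrho=\|\kappa w+b\|^2+e$, with $\kappa\in\C$ and $e>0$, has Laplacian $\Delta\log\varrho\ge4(r_0-1)|\kappa|^2/\varrho$.
Each $u_j^\dagger\bm Au_j$ has this form, with $|\kappa|^2=|u^\dagger u_j|^2/(dr)$. Therefore
\begin{equation}\label{eq:lap}
\Delta V\le4r_0+\frac4{dr}\sum_{j\le i}\big(r_0\tau_j-(r_0-1)u^\dagger P_ju\big)\le2r+\frac4{dr}\sum_{j\le i}\tau_j+\frac{2\bm z_i}d.
\end{equation}
By the hypothesis, \eqref{eq:tau} and $n\le dr^2$, the right side has unconditional $L^p$ norm at most $Cr$.

Under the conditional law, let $h=\E\|w\|^{-2p}$ and $\mathcal I=\E[\|w\|^{2-2p}\|\nabla V\|^2]$. These are finite because $p<r_0$.
Two integrations by parts give
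\begin{align*}
(2r_0-2p)h&=\E\big[\|w\|^{-2p}\,w\cdot\nabla V\big]\le\sqrt{h\mathcal I},\\
\mathcal I&=\E\big[\|w\|^{2-2p}\Delta V\big]-(2p-2)\E\big[\|w\|^{-2p}\,w\cdot\nabla V\big].
\end{align*}
The last expectation is positive, by the first line.
With H\"older's inequality we get $(2r_0-2p)^2h\le h^{1-1/p}(\E(\Delta V)_+^p)^{1/p}$.
Since $2r_0-2p\ge r/2$, this means $h\le(4/r^2)^p\E(\Delta V)_+^p$.
Remove the conditioning and use~\eqref{eq:lap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Given $\bm A$ and the past, we have $\E_{j-1}P_j=I/\tr\bm A$ and $\E_{j-1}P_j^2=Q_j/\tr\bm A$.
Here $Q_j=d\sum_u\mu_uf(u)uu^\dagger$, summed over the $j$-th POVM.
Jensen's inequality, applied to a top eigenvector, gives $\|Q_j\|^p\le d^p\sum_u\mu_uf(u)^p$.
Let $\beta_0=\sqrt{K/(nd)}$.

We first show by induction that $|\bm z_i|_p\le dr$ for all $i\le n$, starting from $\bm z_0=0$.
Suppose this holds below $i$, and let $j\le i$.
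Draw $u$ from the $j$-th POVM with probability $\mu_u/d$.
This vector depends only on the first $j-1$ outcomes and on fresh randomness, so Lemma~\ref{lem:hardy} gives $|Q_j|_p\le Cd^{1+1/p}\le Cd$.
Now condition on $\bm A$ and apply Lemma~\ref{lem:freedman} with $Y_j=-P_j$ and $\beta=\beta_0\tr\bm A$.
Here $\bm m=0$. Together with~\eqref{eq:tau}, this gives
\[
|\bm z_i|_p\le C\big(\beta_0nd+K/\beta_0+\sqrt{Kn}\big)\le C\sqrt{Knd}.
\]
The constant does not depend on $i$ or $c_3$. So the right side is at most $dr$ for small $c_3$, which closes the induction.

Lemma~\ref{lem:hardy} now applies to every $u_i$. Hence $\big|\max_i\|P_i\|\big|_p\le Cdn^{1/p}\le Cd$.
Apply Lemma~\ref{lem:freedman}, with the same $\beta$, to the four sequences $\pm(\re\zeta_i)P_i$ and $\pm(\im\zeta_i)P_i$.
By H\"older's inequality and~\eqref{eq:tau},
\[
|\bm\Xi|_{2K}\le C\big(\beta_0nd+\beta_0d^2+K/\beta_0+Kd+\sqrt{Kn}\big)\le C\sqrt{Knd},
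\]
where we used $n\ge Kd$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $F(A)$ be the probability that the test accepts $A/\tr A$. It is a polynomial in the entries of $A$ divided by $(\tr A)^n$.
Let $\partial$ be the matrix of operators $\partial_{xy}=\partial/\partial A_{yx}$, and let $\partial^k$ be its $k$-th matrix power.

By the moments of $\zeta_i$, we have $\E e^{\zeta_iy}=1+y$ for every $y$.
So~\eqref{eq:lik} gives $L(A+H)=L(A)\E_\zeta e^{\tr(\bm\Xi H)}$, and hence $\partial^KL=L\cdot\E_\zeta\bm\Xi^K$.
Integrating over the accepting transcripts,
\begin{equation}\label{eq:deriv}
\|\partial^KF(\bm A)\|\le\E\big[\|\bm\Xi\|^K\mid\bm A\big].
\end{equation}

Next, complex Gaussian integration by parts in $g_j$ gives, for $k\ge1$,
\[
\E\big[g_j^\dagger(\partial^kF)g_j\big]=\E\tr(\partial^kF)+\frac{a_j}d\,\E\big[g_j^\dagger(\partial^{k+1}F)g_j\big].
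\]
All terms of order at most $K$ are integrable, since by homogeneity $\|\partial^kF\|(\tr A)^k$ is bounded on the positive cone.
Starting from $\frac{d}{d\theta}\E F(\bm A)=\frac1d\sum_j\dot a_j\E[g_j^\dagger(\partial F)g_j]$ and iterating,
\[
\frac{d}{d\theta}\E F(\bm A)=\sum_{k=1}^{K-1}\frac{\E\tr(\partial^kF)}{d^k}\sum_j\dot a_ja_j^{k-1}+\frac1{d^K}\sum_j\dot a_ja_j^{K-1}\,\E\big[g_j^\dagger(\partial^KF)g_j\big].
\]
The first part vanishes, because the power sums are constant along the path.
We bound the second part using Lemma~\ref{lem:path}, \eqref{eq:deriv}, Cauchy--Schwarz and Theorem~\ref{thm:score}:
\[
\Big|\frac{d}{d\theta}\E F(\bm A)\Big|\le Cr^2K^2d\,\Big(CB\sqrt{Kn/d}\Big)^K\le Cd^3\,(C\sqrt{c_3})^K.
\]
For small $c_3$ this is $O(1/d)$.
So the acceptance probability cannot rise from $0.02$ to $0.98$ along the path, and $n$ copies are not enough.
\end{proof}

\begin{thebibliography}{MMRS25}
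\bibitem[BST26]{BST26} A.~Bakshi, A.~V.~Singh, X.~Tan. Optimal spectrum estimation. arXiv:2609.30171.
\bibitem[CHL+23]{CHL23} S.~Chen, B.~Huang, J.~Li, A.~Liu, M.~Sellke. When does adaptivity help for quantum state learning? FOCS 2023.
\bibitem[CLL24]{CLL24} S.~Chen, J.~Li, A.~Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. STOC 2024.
\bibitem[CP17]{CP17} M.~Crouzeix, C.~Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. SIAM J.\ Matrix Anal.\ Appl.\ 38, 2017.
\bibitem[FOW26]{FOW26} M.~Fanizza, R.~O'Donnell, C.~Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
\bibitem[GKKT20]{GKKT20} M.~Gu\c{t}\u{a}, J.~Kahn, R.~Kueng, J.~Tropp. Fast state tomography with optimal error bounds. J.\ Phys.\ A 53, 2020.
\bibitem[HJW18]{HJW18} Y.~Han, J.~Jiao, T.~Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. COLT 2018.
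\bibitem[Juc74]{Juc74} A.~Jucys. Symmetric polynomials and the center of the symmetric group ring. Rep.\ Math.\ Phys.\ 5, 1974.
\bibitem[KLMR26]{KLMR26} U.~Keskin, J.~Luo, M.~Majid, M.~Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.
\bibitem[Liu26]{Liu26} Z.~Liu. Optimal single-copy estimation of quantum state moments: the power of adaptivity. arXiv:2609.37781.
\bibitem[MMRS25]{MMRS25} C.~Musco, C.~Musco, L.~Rosenblatt, A.~V.~Singh. Sharper bounds for Chebyshev moment matching, with applications. COLT 2025.
\bibitem[NZ26]{NZ26} A.~Nayak, X.~Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.
\bibitem[OW16]{OW16} R.~O'Donnell, J.~Wright. Efficient quantum tomography. STOC 2016.
\bibitem[PSTW25]{PSTW25} A.~Pelecanos, J.~Spilecki, E.~Tang, J.~Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.
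\bibitem[PSTW26]{PSTW26} A.~Pelecanos, J.~Spilecki, E.~Tang, J.~Wright. The Keyl--Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117.
\bibitem[PSW25]{PSW25} A.~Pelecanos, J.~Spilecki, J.~Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. arXiv:2510.07788.
\bibitem[PTTW25]{PTTW25} A.~Pelecanos, X.~Tan, E.~Tang, J.~Wright. Beating full state tomography for unentangled spectrum estimation. arXiv:2504.02785.
\bibitem[Ste89]{Ste89} L.~Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Comm.\ Statist.\ Theory Methods 18, 1989.
\bibitem[Tro11]{Tro11} J.~Tropp. Freedman's inequality for matrix martingales. Electron.\ Commun.\ Probab.\ 16, 2011.
\bibitem[TV21]{TV21} S.~Th\'epaut, N.~Verzelen. Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.
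\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wan26]{Wan26} Q.~Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.
\bibitem[Yan26]{Yan26} L.~F.~Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.
\end{thebibliography}

\end{document}
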